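# False Agreement in Distributed Optimal Coordination of Linear Agents with Uncertain Input Nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks where sector-bounded input nonlinearities can take a large network that runs a distributed optimization protocol. We consider linear agents of dimension at least two, with a nonsingular state matrix and an input matrix of full row rank, placed on a ring. The protocol is any fixed linear time-invariant one that uses gradients at the physical states and is exact on all rings under nominal actuation. The input sector and the range of admissible curvatures may have any positive width. We construct a strongly convex objective, common to all agents, for which time-varying actuator gains repeatedly bring almost all agents of a large ring close to any prescribed nonzero point. For a subclass of protocols, all $N$ agents can also be driven simultaneously to distance $N^c$ from the optimizer, for some $c>0$. Conversely, we give gains for which the worst-case growth exponent is arbitrarily small and the time-averaged error per agent is small uniformly in $N$.

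## 1 Introduction

In *distributed optimal coordination*, physical agents must agree on the minimizer of a sum of private objectives while evaluating gradients along their own trajectories. Namba [1] recently studied this problem for linear agents with uncertain, time-varying, sector-bounded input nonlinearities. Under matrix inequality conditions, his protocol keeps the agents within a finite tolerance of the optimizer.

That tolerance concerns one fixed network. Suppose that the protocol is kept and agents are added. One might expect a few agents to stray, while a slight actuator uncertainty leaves the majority near the optimizer. We ask whether this is so: *can the actuators alone make the network agree on a wrong point?*

**Contribution:** We show that they can, and that the wrong point is essentially arbitrary. The first two results below hold on rings, under Assumptions 1–3, for exact linear protocols as defined in Section 3.

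- **False agreement (Theorem 1).** Fix an optimizer outside finitely many lines and a relative accuracy. There is one objective, shared by all agents, for which the actuators can bring any fraction below one of a sufficiently large ring to any nonzero target, within that accuracy. This happens infinitely often, for any prescribed duration, from every initial state.
- **Polynomial escape (Theorem 2).** For every such protocol, the worst-case tolerance is at least $N^{1/2+c}$. For *isotropic* protocols, even the agent closest to the optimizer can be at distance $N^c$. The protocol of [1] is isotropic whenever it is exact and $B_0K_4$ is nonsingular.
- **A converse (Theorem 3).** A family of gains for the protocol of [1], indexed by a large parameter $k$, is exact and isotropic. Its tolerance on rings is $O(N^{1/2+C/k})$, and its long-run root-mean-square error per agent is $O(1/k)$ uniformly in $N$.

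Thus false agreement occurs even in loops that are robustly bounded on every ring.

**Comparison with Existing Results:** Input-to-state stability results such as [1–3] bound the error on a given graph. The scaling limitations in [4, 5] concern variances under additive noise, [6] treats consensus with random multiplicative noise, and [7] concerns loss of nominal stability. In [8], perturbations of the coupling distort the agreement trajectory. Here there is no external noise, communication and gradient measurements are perfect, and the nominal loop converges on every ring. We know of no earlier result that steers almost all agents to an arbitrary point under these conditions.

Our analytic tools have classical origins. We use Riesz products [9], their complex version [10], and chattering approximation [11]. Releasing successive spatial frequencies at successive time scales is inspired by the singular-measure constructions of Beurling–Ahlfors [12] and Fabes–Kenig [13].

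**Notations:** We write $|\cdot|$ for the Euclidean norm at one agent, and $\|\cdot\|$ for stacked Euclidean norms and operator norms. A vector in $\mathbb R^n$ is identified with its repetition over all agents. For a matrix polynomial $F(\lambda)=\sum_j\lambda^jF^{(j)}$, put $F(L)=\sum_jL^j\otimes F^{(j)}$. Positive constants $c,C$ may change from line to line and never depend on $N$.

## 2 Problem Formulation

### 2.1 Multi-Agent Systems

The agents are
$$\dot x_i=Ax_i+B_0\phi_i(u_i,t),\qquad x_i\in\mathbb R^n,\ u_i\in\mathbb R^m,\quad i=1,\dots,N. \tag{1}$$

**Assumption 1.** We have $n\ge2$, the matrix $A$ is nonsingular, and $B_0$ has full row rank.

**Assumption 2.** Each $\phi_i$ is measurable in $t$, acts componentwise, vanishes at $u_i=0$, and has difference quotients in $[\alpha,\beta]$, where $0<\alpha<\beta$.

Put $b=(\alpha+\beta)/2$ and $B=bB_0$. The *nominal* actuator is $\phi_i=bu_i$. Our lower bounds use only *admissible gains*, meaning $\phi_i=\Delta_i(t)u_i$ with $\Delta_i$ continuous and diagonal, with entries in $[\alpha,\beta]$.

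### 2.2 Local Objective Function

**Assumption 3.** Each $f_i$ belongs to the class $\mathcal F$ of $\mu$-strongly convex functions with $\ell$-Lipschitz gradient, where $0<\mu<\ell$.

Put $h=(\mu+\ell)/2$ and $\varepsilon_0=(\ell-\mu)/2$. The minimizer of $\sum_if_i$ is $x^\star$.

### 2.3 False Agreement

The tolerance in [1] is a bound on $\limsup_{t\to\infty}\|x(t)-x^\star\|$. A bounded error per agent corresponds to a tolerance of order $\sqrt N$.

**Problem 1.** Fix a protocol and a point $y\ne x^\star$. On large networks, can admissible gains place almost all agents near $y$ at arbitrarily late times?

## 3 Local Protocol with Communication

### 3.1 Information Exchange Model

Except in Section 4.5, the graph is the undirected ring on $N\ge3$ agents:
$$(Lx)_i=2x_i-x_{i-1}-x_{i+1}.$$
Agent $i$ sits at angle $\gamma_i=2\pi i/N$. The spatial frequency $\omega\in\mathbb Z$ has Laplacian eigenvalue $4\sin^2(\pi\omega/N)$. As $N$ varies, these eigenvalues are dense in $[0,4]$.

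### 3.2 Linear Dynamic Protocols

Let $g_i=\nabla f_i(x_i)$. A *linear protocol* has the form
$$\dot z=F_0(L)z+F_1(L)x+F_2(L)g,\qquad u=H_0(L)z+H_1(L)x+H_2(L)g,\qquad z(0)=0,$$
with real matrix polynomials independent of $N$. Any finite controller order and communication radius are allowed, and controller states and gradients may be exchanged.

The protocol is *exact* if, with nominal actuators, $x(t)\to x^\star$ and $\dot x(t)\to0$ for every ring, all $f_i\in\mathcal F$ and every $x(0)$.

The protocol of [1] is the linear protocol
$$\begin{gathered}u_i=K_1x_i+K_2v_i+K_3\zeta_i+K_4\eta_i,\\ \dot v=-Lx,\qquad \dot\zeta=-Lx+v-g,\qquad\dot\eta=x-\zeta.\end{gathered}\tag{2}$$

For a general protocol, set $e=g-hx$, $w_i=B_0\phi_i(u_i,t)-Bu_i$ and $\xi_i=(x_i,z_i)\in\mathbb R^r$. The closed loop becomes
$$\dot\xi=\mathcal A(L)\xi+\mathcal B(L)e+\mathcal C^{\sf T}w,\qquad x=\mathcal C\xi,\qquad\mathcal C=[I\ \ 0]. \tag{3}$$
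Define the polynomials
$$q(s,\lambda)=\det(sI-\mathcal A(\lambda)),\qquad [P\ \ Q](s,\lambda)=\mathcal C\operatorname{adj}(sI-\mathcal A(\lambda))\,[\mathcal B(\lambda)\ \ \mathcal C^{\sf T}].$$
As polynomials in $s$, $q$ is monic of degree $r$, $P$ has degree less than $r$, and $Q$ has leading term $s^{r-1}I$. We abbreviate $q(\partial_t,L)\Phi$ to $q\Phi$, and similarly for $P$ and $Q$.

Suppose that $\Phi,\Gamma\in C^r$ and that their derivatives of order less than $r$ vanish initially. By the adjugate identity, the zero-state response of (3) satisfies
$$e=q\Phi,\quad w=q\Gamma\quad\Longrightarrow\quad x=P\Phi+Q\Gamma. \tag{4}$$

## 4 Reachability and Tolerance Analysis

We first show that exactness lets a gradient error displace the state even at an instant when that error vanishes. We then compound such displacements over many scales. Finally, we make the actuators reproduce the effect of the required gradient errors.

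### 4.1 Slow Directions

For $\kappa>0$, give the monomial $s^a\lambda^{a'}$ the weight $\kappa a+a'$. Let $d$ be the least weight occurring in $q$. Let $q_\kappa(s)$ and $P_\kappa(s)$ be the parts of $q$ and $P$ of weight $d$, evaluated at $\lambda=1$.

Call $(\kappa,D)$ a *slow pair* if some scalar function $\varphi\in C_c^\infty(-1,1)$ satisfies
$$(q_\kappa(\partial_t)\varphi)(0)=0,\qquad (P_\kappa(\partial_t)\varphi)(0)=D. \tag{5}$$
An exact protocol is *isotropic* if $(\kappa,I)$ is a slow pair for some $\kappa$.

**Lemma 1.** *For an exact protocol and any $\kappa>0$, the polynomial $P$ has no monomial of weight less than $d$. Moreover, there are slow pairs $(\kappa_a,D_a)$, $a=1,\dots,\bar a$, with*
$$\kappa_1>\dots>\kappa_{\bar a},\qquad D_a\ne0,\qquad \sum_aD_a=I.$$

*Proof.* Put $G=P/q$. Let $\psi$ be a real eigenvector of a ring Laplacian with eigenvalue $\lambda$. Let $S$ be symmetric with $\|S\|\le\varepsilon_0$, and take
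$$f_i(x)=\tfrac12x^{\sf T}(hI+S)x+\psi_i\nu^{\sf T}x,\qquad x(0)=0.$$
The Laplace transform of the nominal solution is $\psi\otimes s^{-1}G_S\nu$, where $G_S=(I-GS)^{-1}G$. By exactness, $G_S(\cdot,\lambda)$ has no pole with positive real part. For $S=0$, the final value theorem gives
$$\lim_{s\downarrow0}G(s,\lambda)=0\quad(\lambda\ne0),\qquad\lim_{s\downarrow0}G(s,0)=-I/h. \tag{6}$$

Let $s>0$ with $q(s,\lambda)\ne0$, and suppose that $|G\nu|>|\nu|/\varepsilon_0$. A multiple of a reflection gives an admissible $S$ with $SG\nu=\nu$. Then $G\nu=G_S(I-SG)\nu=0$, a contradiction. By density and continuity,
$$\|P(s,\lambda)\|\le|q(s,\lambda)|/\varepsilon_0\qquad(s>0,\ 0\le\lambda\le4).$$
Substituting $s=\sigma\lambda^\kappa$ and letting $\lambda\downarrow0$, for each $\sigma>0$, proves the first assertion.

Apart from finitely many exceptional $\kappa$, distinct monomials occurring in $P$ or $q$ have distinct weights. For such $\kappa$, the polynomial $q_\kappa$ is a monomial, and $P_\kappa=G_\kappa q_\kappa$ for a matrix $G_\kappa$. This matrix is constant between exceptional values.

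For small $\kappa$, the minimal monomial contains no $\lambda$, so (6) gives $G_\kappa=-I/h$. For large $\kappa$, it has the least $s$-degree occurring in $P$ or $q$. By (6), the coefficient of that power of $s$ in $P$ vanishes for infinitely many $\lambda$. Hence $G_\kappa=0$ for large $\kappa$.

Consider an exceptional $\kappa$ at which the left and right values $G_-,G_+$ differ. The minimal monomials on the two sides are distinct and both have weight $d$ at $\kappa$. Their $s$-degrees $a_-,a_+$ therefore differ. Their coefficients are $c_\pm\ne0$ in $q_\kappa$ and $c_\pm G_\pm$ in $P_\kappa$. Choose $\varphi$ equal near zero to
$$h\left(\frac{t^{a_+}}{a_+!\,c_+}-\frac{t^{a_-}}{a_-!\,c_-}\right).$$
Then (5) holds with $D=h(G_+-G_-)$. These jumps sum to $I$. ∎

**Lemma 2.** *Suppose that (2) is exact. It is isotropic if $B_0K_4$ is nonsingular, or if $K_4=0$ and $B_0K_3$ is nonsingular.*

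*Proof.* The transformed nominal equations give $v=-(\lambda/s)x$, $\zeta=x-s\eta$, and
$$B(K_4-sK_3)\eta=(sI-A-BK_1-BK_3)x-BK_2v.$$
In both cases $s[B(K_4-sK_3)]^{-1}$ is bounded near $s=0$, so $|\zeta|\le C(|x|+|v|)$. Put $s=\sigma\lambda$ with $\sigma>0$ fixed. As $\lambda\downarrow0$,
$$e=v-hx-\lambda x-s\zeta=-(h+1/\sigma)x+O(\lambda)|x|.$$
Thus $P_1(\sigma)=-\sigma(1+h\sigma)^{-1}q_1(\sigma)I$. So $P_1$ is $I$ times a scalar polynomial that is linearly independent of $q_1$. The derivatives of $\varphi$ at zero can therefore be chosen to satisfy (5) with $D=I$. ∎

**Remark 1.** The conditions of [1, Theorem 1] force $B_0K_4$ to be nonsingular. They make Hurwitz a matrix whose last block column is $(\beta B_0K_4,0,0)$.

### 4.2 A Cascade of Spatial Frequencies

Fix a slow pair $(\kappa,D)$ of an exact protocol. Choose positive integers $\omega_0,M$, a vector $\nu\ne0$ and a matrix $R$ with $\|R\|\le1$. Let $\chi$ be a positive trigonometric polynomial with
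$$\deg\chi\le\omega_0,\qquad\max|\chi'|\le\omega_0\min\chi. \tag{7}$$
For $0\le j\le M$, define
$$\omega_j=4^j\omega_0,\qquad \sigma_j=2\pi\omega_j/N,\qquad T_j=(16/\sigma_j^2)^\kappa,$$
$$Z_j(\gamma)=\chi(\gamma)\prod_{l=1}^j\bigl(I+\theta\cos(\omega_l\gamma)R\bigr)\nu .$$

**Lemma 3.** *There are $\theta_0,C_0,\iota>0$, depending only on the protocol and the slow pair, with the following property. Let $0<\theta\le\theta_0$, $N\ge40$ and $\omega_M\le\sqrt N$. Then there is a smooth $\Phi$, vanishing for $|t|\ge T_1$, such that $Y=P\Phi$ and $E=q\Phi$ satisfy*
$$\begin{aligned}&|Y_i-D(Z_j-Z_0)(\gamma_i)|+|E_i|+|\dot Y_i|+|Y_{i\pm1}-Y_i|\\&\hspace{5em}\le C_0\theta\left(|t|/T_j+N^{-\iota}\right)|Z_j(\gamma_i)|\end{aligned}\tag{8}$$
*for $|t|<T_1$. Here $j\le M$ is the largest index with $|t|<T_j$.*

*Proof.* Take $\theta\le1/4$. Replacing $\gamma$ by $\gamma'$ multiplies the $l$-th factor of $Z_j$ by a matrix of norm at most $1+\frac13\min\{2,\omega_l|\gamma-\gamma'|\}$. All these matrices commute.

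The factors with $\omega_l|\gamma-\gamma'|\le1$ contribute a bounded product. There are at most $1+\log_4(1+\omega_j|\gamma-\gamma'|)$ others. Together with (7), this gives
$$|Z_j(\gamma')|\le C(1+\omega_j|\gamma-\gamma'|)^2|Z_j(\gamma)|. \tag{9}$$

Put $W_l=Z_l-Z_{l-1}$. Then $|W_l|\le2\theta|Z_l|$. Since $\deg Z_{l-1}\le\omega_l/3$, the frequencies of $W_l$ satisfy $\frac23\omega_l\le|\omega|\le\frac43\omega_l$.

Let $\mathfrak m$ be a $C^4$ function on $\{\frac12\le|\varsigma|\le2\}$. Write $\mathfrak m[W_l]$ for the result of multiplying each frequency $\omega$ of $W_l$ by $\mathfrak m(\omega/\omega_l)$. After a fixed smooth cutoff of $\mathfrak m$, Fourier inversion gives
$$\mathfrak m[W_l](\gamma)=\int_{\mathbb R} \mathcal K(y)W_l(\gamma-y/\omega_l)\,dy,\qquad |\mathcal K(y)|\le C\|\mathfrak m\|_{C^4}(1+|y|)^{-4}.$$
By (9),
$$|\mathfrak m[W_l](\gamma)|\le C\theta\|\mathfrak m\|_{C^4}|Z_l(\gamma)|. \tag{10}$$

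Sample each $W_l$ at the points $\gamma_i$ and set
$$\Phi(t)=\sum_{l=1}^ML^{-d}\varphi(tL^\kappa)W_l .$$
Only nonzero eigenvalues occur. At frequency $\omega=\omega_l\varsigma$, the eigenvalue is $\lambda=\sigma_l^2\Lambda_l(\varsigma)$, where $\Lambda_l(\varsigma)=4\sigma_l^{-2}\sin^2(\sigma_l\varsigma/2)$. Since $\sigma_l\le1$, the function $\Lambda_l$ takes values in $[1/16,4]$ and has uniformly bounded derivatives on $\frac12\le|\varsigma|\le2$. In particular, the $l$-th summand vanishes for $|t|\ge T_l$.

A monomial $s^a\lambda^{a'}$ of $P$ or $q$ acts on $W_l$ through the multiplier
$$\lambda^{\kappa a+a'-d}\varphi^{(a)}(t\lambda^\kappa).$$
Its exponent is nonnegative by Lemma 1.

- If the exponent is zero, the multiplier differs from $\varphi^{(a)}(0)$ by at most $C|t|/T_l$ in $C^4$.
- If the exponent is positive, the multiplier has $C^4$ norm at most $C\sigma_l^{2\iota}$, for a fixed small $\iota\le\min\{\kappa,1/2\}$.

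The second bound also applies to every monomial after an additional time derivative or spatial difference. By (5) and (10), the left side of (8) is at most
$$C\theta\sum_{l\le j}\bigl(|t|/T_l+\sigma_l^{2\iota}\bigr)|Z_l(\gamma_i)|.$$
The bracket is at most $16^{-\iota(j-l)}$ times its value at $l=j$, and $|Z_l|\le(1-\theta)^{-(j-l)}|Z_j|$. Choose $\theta_0$ with $16^{-\iota}<1-\theta_0$. Summing the geometric series and using $\sigma_j\le2\pi/\sqrt N$ proves (8). ∎

### 4.3 Realization by the Actuators

Given $x^\star\ne0$ and $\Phi\in C_c^\infty(\mathbb R;\mathbb R^{nN})$, put $X=x^\star+P\Phi$ and $E=q\Phi$. Call $X$ a *$\delta$-slow excursion* if, for all $i$ and $t$,
$$X_i\ne0,\qquad |E_i|+|\dot X_i|+|X_{i\pm1}-X_i|\le\delta|X_i|. \tag{11}$$

The gradients in our model contain no errors. To imitate $E$, we give the objective small ripples and let the actuators determine how long each agent spends on each part of a ripple.

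**Lemma 4.** *Fix an exact protocol, $x^\star\ne0$ and $\varepsilon>0$. There are $f\in\mathcal F$ with minimizer $x^\star$, and $\delta\in(0,1)$, such that the following holds on every ring with $f_i=f$. For every $\delta$-slow excursion $X$, every $T>0$ and every $x(0)$, there are admissible gains and times $t_l\to\infty$ with*
$$|x_i(t_l+t)-X_i(t)|\le\varepsilon|X_i(t)|\qquad(|t|\le T,\ \text{all } i).$$

*Proof.* **Step 1: available input directions.** For each unit vector $p$, choose $\varepsilon_p>0$ such that every subspace spanned by columns of $B_0$ either contains $p$ or has distance greater than $3\varepsilon_p$ from it. The zero subspace is included. Choose a finite set $\mathcal P$ of unit vectors whose open balls of radii $\varepsilon_p$ cover the unit sphere.

For $p\in\mathcal P$ and $a>0$, we claim that
$$|Bu-ap|\le2\varepsilon_pa\quad\Longrightarrow\quad ap=B_0\Theta u\ \text{ for a diagonal }\Theta\text{ with }\|\Theta\|\le C. \tag{12}$$
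Delete the components of $u$ of modulus at most $\varepsilon_pa/(\sqrt m\|B\|)$. This changes $Bu$ by at most $\varepsilon_pa$, so the remaining columns span a subspace containing $p$. Express $ap$ in these columns, with coefficients $O(a)$, and divide by the corresponding components of $u$. This proves (12).

If $u$ depends continuously on time, the same columns can be used locally in time. A partition of unity then makes $\Theta$ continuous.

**Step 2: the objective.** Choose a generic basis $\nu_1,\dots,\nu_n$, so that for each $p\in\mathcal P$ the $2n$ numbers $|\nu_j^{\sf T}p|$ and $|\nu_j^{\sf T}p|/2$ are positive and distinct. Let $\vartheta\ge0$ be smooth and supported in $\{1/2<|x|<2\}$, with $\sum_{l\in\mathbb Z}\vartheta(2^{-l}x)=1$ for $x\ne0$. For $\Omega\ge1$, define
$$\Psi(x)=c_0\sum_{l\in\mathbb Z}\vartheta(2^{-l}x)\frac{4^l}{\Omega^2}\sum_{j=1}^n\Bigl[1-\cos\bigl(2^{-l}\Omega\,\nu_j^{\sf T}(x-x^\star)\bigr)\Bigr],$$
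$$f(x)=\tfrac h2|x-x^\star|^2+\Psi(x).$$
For $x\ne0$ we have $\|\nabla^2\Psi(x)\|\le Cc_0$ and $|\nabla\Psi(x)|\le Cc_0|x|/\Omega$. Fix $c_0>0$, independently of $\Omega$, so that $\nabla\Psi$ is globally $\varepsilon_0$-Lipschitz. Then $f\in\mathcal F$. Its minimizer is $x^\star$ because $\nabla\Psi(x^\star)=0$.

Let $x\ne0$, $\varrho=|x|/\Omega$ and $p\in\mathcal P$. Uniformly in $x$ and for bounded real $y$, differentiation gives
$$\varrho^{-1}\nabla\Psi(x+\varrho yp)=S(y)+O(1/\Omega), \tag{13}$$
where
$$S(y)=\frac{c_0}{\sigma}\sum_j\nu_j\Bigl[\rho\sin(\psi_j+\sigma y\,\nu_j^{\sf T}p)+2(1-\rho)\sin(\psi_j'+\tfrac12\sigma y\,\nu_j^{\sf T}p)\Bigr].$$
The parameters $\sigma\in[1,2]$, $\rho\in[0,1]$ and the phases $\psi_j,\psi_j'$ depend on $x$ and $\Omega$. Let $\mathcal S$ be the family of all functions of this form. Its parameter space is compact and independent of $\Omega$.

Every nonzero linear functional of $S(y)$ is a nonzero trigonometric sum with mean zero, so it takes both signs. Since $S$ is bounded, every nonzero linear functional of $(y,S(y))$ also takes both signs. Hence the origin is interior to the convex hull of the graph of $S$. By compactness there is $c_1>0$ such that, for each $S\in\mathcal S$, the convex hull of finitely many graph points contains the ball of radius $c_1$ about the origin.

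**Step 3: a finite set of oscillations.** For $J=(J_0,\dots,J_{r-1})\in(\mathbb R^n)^r$, let $\mathcal M(J,\Sigma)$ be the state at time one of
$$J_0'=J_1,\quad\dots,\quad J_{r-2}'=J_{r-1},\quad J_{r-1}'=\Sigma, \tag{14}$$
started at $J$. We claim that there are $c_2>0$ and a finite set $\mathcal Y\subset C_c^\infty(0,1)$ with the following property: for every $S\in\mathcal S$ and $|J|\le c_2$, some $\upsilon\in\mathcal Y$ satisfies
$$\bigl|\mathcal M\bigl(J,S(\upsilon^{(r-1)})\bigr)\bigr|<c_2/2. \tag{15}$$

There is a unique polynomial $\Sigma$ of degree less than $r$ with $\mathcal M(J,\Sigma)=0$, and it is linear in $J$. Choose $c_2$ so that $|\Sigma|\le c_1$ on $[0,1]$ whenever $|J|\le c_2$.

Partition $[0,1]$ into small cells. Step 2 gives a step function $y$, with values in a fixed finite set, such that $(y,S(y))$ and $(0,\Sigma)$ have equal averages on each cell. As the mesh tends to zero, their moments of any fixed order approach each other.

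Approximate $y$ in $L^1$ by a function in $C_c^\infty(0,1)$. Then subtract small multiples of fixed bump functions to cancel its moments of order less than $r-1$. The result equals $\upsilon^{(r-1)}$ for some $\upsilon\in C_c^\infty(0,1)$. Since $S$ is Lipschitz, (15) holds for sufficiently fine approximations. Condition (15) is open in $(S,J)$, so compactness yields a finite set $\mathcal Y$.

**Step 4: following the excursion.** Let $\tau>0$ be small, and set
$$\Omega=\tau^{-2},\qquad\delta=\tau^3.$$
All constants below are independent of $\tau$, $N$ and $X$.

Let $x^0$ be the nominal solution with objective $f$ and the given initial state. Enlarge $T$ so that $\Phi$ is supported in $[-T,T]$. Put $t_l=t_0+3Tl$ and
$$\bar x=x^0+\sum_{l\ge1}(P\Phi)(\cdot-t_l),\qquad \bar E=\nabla\Psi(x^0)+\sum_{l\ge1}E(\cdot-t_l).$$
By exactness, $x^0-x^\star$, $\dot x^0$ and $\nabla\Psi(x^0)$ tend to zero. Also $\inf_{i,t}|X_i(t)|>0$. For large $t_0$, the pair $(\bar x,\bar E)$ therefore satisfies (11) with $2\delta$ on $[t_0,\infty)$, and
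$$|x_i^0-x^\star|\le\tau\inf_{j,t}|X_j(t)|\quad\text{on }[t_0,\infty). \tag{16}$$

We construct a smooth $\Gamma$ that vanishes up to time $t_0$. Let $x$ be the solution with objective $f$, nominal actuators and additive input $w=q\Gamma$. Let $\Xi$ solve $q\Xi=\nabla\Psi(x)-\bar E$ with zero initial data at $t_0$. By (4),
$$x-\bar x=P\Xi+Q\Gamma.$$

Divide $[t_0,\infty)$ into slots of length $\tau$. On the slot beginning at $t_*$, put
$$t'=\frac{t-t_*}{\tau},\qquad \bar x_i^*=\bar x_i(t_*),\qquad\varrho_i=\frac{|\bar x_i^*|}{\Omega},\qquad J^i=\left(\frac{\tau^{j-r}\Xi_i^{(j)}}{\varrho_i}\right)_{0\le j<r}.$$
We maintain the condition $|J^i|\le c_2$ at the start of every slot. It holds at $t_0$.

Choose $p_i\in\mathcal P$ within $\varepsilon_{p_i}$ of $-A\bar x_i^*/|A\bar x_i^*|$. Let $S_i$ be the function in (13) for $(\bar x_i^*,p_i)$. Choose $\upsilon_i\in\mathcal Y$ by (15), using $S_i$ and the initial value of $J^i$. On this slot set
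$$\Gamma_i=\varrho_i\tau^{r-1}\upsilon_i(t')\,p_i .$$

Neighboring weights $\varrho_i$ differ by a factor of at most two. Thus $L$ is uniformly bounded in the norm $\max_i|\cdot_i|/\varrho_i$. Writing $\bar J=\max_i|J^i|$, the degrees of $P$ and $Q$ give
$$x_i=\bar x_i^*+\varrho_i\bigl[\upsilon_i^{(r-1)}(t')p_i+O(\tau(1+\bar J))\bigr]. \tag{17}$$
In the time $t'$, the vector $J^i$ obeys (14) with input
$$\varrho_i^{-1}\bigl(\nabla\Psi(x_i)-\bar E_i\bigr)+O(\tau\bar J).$$
Here $|\bar E_i|\le C\tau\varrho_i$ and $|\nabla\Psi(x_i)|\le C|x_i|/\Omega$. The input is therefore $O(1+\bar J)$, and Gronwall's inequality gives $\bar J\le C$ throughout the slot.

By (13) and (17), the input now equals $S_i(\upsilon_i^{(r-1)})+O(\tau)$. Hence (15) gives $|J^i|\le c_2/2+C\tau$ at the end of the slot. Updating $\varrho_i$ multiplies $J^i$ by $1+O(\tau)$. For small $\tau$, the induction continues.

**Step 5: admissibility.** On each slot, the preceding bounds give
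$$|x_i-\bar x_i|\le C\tau^2|\bar x_i^*|,\qquad |\dot x_i|+|w_i|\le C\varrho_i/\tau=C\tau|\bar x_i^*|. \tag{18}$$
Moreover, $w_i$ is a combination of the vectors $p_{i'}$ with $i'$ at distance at most $\deg_\lambda q$ from $i$. Its coefficients are $O(\tau|\bar x_i^*|)$ and vanish near the ends of the slot.

For each such $i'$,
$$Bu_i=\dot x_i-Ax_i-w_i=-A\bar x_{i'}^*+O(\tau|\bar x_i^*|).$$
Since $A$ is nonsingular, $a=|A\bar x_{i'}^*|$ is comparable to $|\bar x_i^*|$. Thus (12) applies to $p_{i'}$ when $\tau$ is small. Summing over $i'$ gives
$$w_i=B_0(\Delta_i(t)-bI)u_i$$
with $\Delta_i$ continuous and diagonal, and $\|\Delta_i-bI\|\le C\tau$. Before $t_0$, take $\Delta_i=bI$.

For small $\tau$ these gains are admissible. By uniqueness, the constructed trajectory is the solution of (1) with these gains. Finally, (16) and (18) give the required accuracy. ∎

### 4.4 False Agreement and Escape

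For an isotropic protocol, take $\bar a=1$ and $D_1=I$. Otherwise, fix slow pairs as in Lemma 1. Let $\mathcal L$ be the union of $\{0\}$ and the ranges of those $D_a$ that have rank one. Thus $\mathcal L$ lies in finitely many lines, and $\mathcal L=\{0\}$ for isotropic protocols.

We can now answer Problem 1.

**Theorem 1.** *Under Assumptions 1–3, fix an exact linear protocol, $x^\star\notin\mathcal L$ and $\varepsilon\in(0,1)$. There is $f\in\mathcal F$ with minimizer $x^\star$ and the following property.*

*Let $y\ne0$, $T>0$ and $\varepsilon'>0$. On every sufficiently large ring with $f_1=\dots=f_N=f$, and for every $x(0)$, there are admissible gains, times $t_l\to\infty$ and a set $\mathcal I$ of at least $(1-\varepsilon')N$ agents such that*
$$|x_i(t)-y|\le\varepsilon|y|\qquad(i\in\mathcal I,\ |t-t_l|\le T).$$

*Proof.* Take $f$ and $\delta$ from Lemma 4 with accuracy $\varepsilon/3$.

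**Step 1: a polygonal route.** For $\nu\in\mathbb R^n$, put $y_0=x^\star$ and $y_a=y_{a-1}+D_a\nu$. Then $y_{\bar a}=x^\star+\nu$. The exterior product $y_{a-1}\wedge D_a\nu$ is polynomial in $\nu$. Its linear part $x^\star\wedge D_a\nu$ is not identically zero, because $x^\star\notin\mathcal L$.

We may therefore choose $\nu$ such that $|y_{\bar a}-y|<\varepsilon|y|/10$ and each pair $y_{a-1},D_a\nu$ is linearly independent. Choose $\varepsilon_1>0$ so that $(\bar a+1)\varepsilon_1$ is less than $\varepsilon'$, less than $\varepsilon|y|/10$, and less than half the distance from the origin to each line $y_{a-1}+\mathbb RD_a\nu$.

**Step 2: spatial profiles.** We construct continuous, nowhere vanishing functions $X^a$ on the circle such that
$$O_a=\{\gamma:|X^a(\gamma)-y_a|<(a+1)\varepsilon_1\}$$
has normalized measure greater than $1-(a+1)\varepsilon_1$. Start with $X^0=x^\star$.

At stage $a$, use the cascade for $(\kappa_a,D_a)$ with $R=I$ and initial vector $-\nu$. Thus $Z_j=-\chi\Pi_j\nu$, where
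$$\Pi_j(\gamma)=\prod_{l=1}^j(1+\theta\cos\omega_l\gamma).$$
Put
$$X^{a,j}=X^{a-1}+D_a(Z_j-Z_0)=X^{a-1}+\chi(1-\Pi_j)D_a\nu.$$
We require $0<\chi\le1$ everywhere. Outside $O_{a-1}$, we also require
$$2^M\chi\le\min\left\{1,\frac{\min|X^{a-1}|}{2|D_a\nu|}\right\}. \tag{19}$$
These requirements imply
$$|X^{a,j}|\ge c_a(1+|Z_j|), \tag{20}$$
with $c_a>0$ independent of this stage's parameters $\theta,M,\chi,\omega_0$. On $O_{a-1}$, this follows from the choice of $\varepsilon_1$ and the bound $|y_{a-1}+sD_a\nu|\ge c(1+|s|)$. Outside $O_{a-1}$, it follows from (19).

Choose $\theta\le\theta_0$ with $2C_0\theta\le c_a\delta/4$. The inequality $\log(1+s)\le s-s^2/4$, valid for $|s|\le1/4$, gives
$$\log\Pi_M\le-\frac{M\theta^2}8+\sum_{l=1}^M\Bigl(\theta\cos\omega_l\gamma-\frac{\theta^2}8\cos2\omega_l\gamma\Bigr).$$
The sum has normalized $L^2$ norm at most $\theta\sqrt M$. Hence $\Pi_M\to0$ in measure as $M\to\infty$, uniformly in $\omega_0$.

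Put $\varepsilon_2=\min\{1/2,\varepsilon_1/(2|D_a\nu|)\}$, and make the remaining choices in this order.

1. Choose $M$ so that $\Pi_M<\varepsilon_2$ outside a set of measure less than $\varepsilon_1/2$.
2. By uniform approximation of a continuous cutoff, choose a trigonometric polynomial $\chi$ meeting the requirements above, with $\chi>1-\varepsilon_2$ on $O_{a-1}$ except for a set of measure less than $\varepsilon_1/2$.
3. Choose $\omega_0$ satisfying (7).

Then $X^a=X^{a,M}$ has the required properties. None of these choices depends on $N$.

**Step 3: superposition.** Add the functions $\Phi$ supplied by Lemma 3 for all stages, and let $X=x^\star+P\Phi$. Every time scale of stage $a$ is a constant multiple of $N^{2\kappa_a}$.

At a given time, let $a$ be the last stage for which $|t|<T_1$. If there is none, then $X=x^\star$ and (11) is immediate. Otherwise, later stages contribute zero. Each earlier stage has $|t|/T_M=o(1)$ as $N\to\infty$, because the exponents $\kappa_a$ strictly decrease. Applying (8) to each stage and using (20), we obtain, for the current index $j$ of stage $a$,
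$$|X_i-X^{a,j}(\gamma_i)|+|E_i|+|\dot X_i|+|X_{i\pm1}-X_i|\le\tfrac\delta4|X^{a,j}(\gamma_i)|+o(1),$$
uniformly in $i$ and $t$. Since $|X^{a,j}|\ge c_a$, the excursion is $\delta$-slow for large $N$.

For $|t|\le T$, (8) also gives $X_i(t)=X^{\bar a}(\gamma_i)+o(1)$. For large $N$, the open set $O_{\bar a}$ contains at least $(1-\varepsilon')N$ of the points $\gamma_i$. At those points, $|X_i(t)-y|\le\varepsilon|y|/4$. Lemma 4 completes the proof. ∎

**Theorem 2.** *Under Assumptions 1–3, fix an exact linear protocol and $x^\star\ne0$. There are $f\in\mathcal F$ with minimizer $x^\star$, and $c>0$, with the following property. On every sufficiently large ring with $f_i=f$, and for every $x(0)$, some admissible gains give*
$$\limsup_{t\to\infty}\|x(t)-x^\star\|\ge N^{1/2+c}. \tag{21}$$
*If the protocol is isotropic, the gains can be chosen so that*
$$\limsup_{t\to\infty}\ \min_i|x_i(t)-x^\star|\ge N^c. \tag{22}$$

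*Proof.* Use Lemma 4 with accuracy $1/2$. In Lemma 3, take $\chi=1$, $\omega_0=1$ and $M=\lfloor\frac12\log_4N\rfloor$.

For (21), take a slow pair with $D\ne0$ and let $R=I$. Choose $\nu$ with $0<|D\nu|\le|x^\star|/2$ and $(D\nu)^{\sf T}x^\star\ge0$. Then
$$|x^\star+D(Z_j-Z_0)|=|x^\star+(\Pi_j-1)D\nu|\ge c(1+\Pi_j).$$
For a small fixed $\theta$, (8) shows that $X$ is $\delta$-slow and that $|X_i(0)|\ge c\,\Pi_M(\gamma_i)$.

The frequencies $\sum_ja_j4^j$ with $a_j\in\{-1,0,1\}$ are distinct modulo $N$. Parseval's identity gives
$$\frac1N\sum_i\Pi_M(\gamma_i)^2=(1+\theta^2/2)^M.$$
This grows as a positive power of $N$. Lemma 4 yields (21), after decreasing the exponent to absorb constants.

For (22), take $D=I$ and $\nu=x^\star$. Let $R$ be a quarter turn in a plane containing $x^\star$, extended by zero on the orthogonal complement. Now $x^\star+D(Z_j-Z_0)=Z_j$, so $X$ is again $\delta$-slow for a small fixed $\theta$. Moreover,
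$$|Z_M(\gamma)|^2=|x^\star|^2\prod_{j=1}^M\bigl(1+\theta^2\cos^2 4^j\gamma\bigr).$$
If $|\cos\psi|\le1/4$, then $\cos4\psi\ge1/2$. Among any two consecutive factors, one is therefore at least $1+\theta^2/16$. Hence $\min_\gamma|Z_M(\gamma)|$ grows as a positive power of $N$. Equation (8) and Lemma 4 give (22). ∎

**Remark 2.** For protocol (2), the conservation law $\sum_iv_i=0$ does not prevent these excursions, because the profiles used for it have spatial mean $x^\star$. In Theorem 1, a small, distant minority balances the majority. In (22), the agents balance one another by spreading in different directions.

### 4.5 Upper Bounds on the Tolerance

We next show that the preceding effects do not require instability, and that polynomial growth is the correct type of growth. Consider (2) with
$$K_1=-c_*kB_0^{\sf T},\qquad K_3=-K_2=c_*k^2B_0^{\sf T},\qquad K_4=0. \tag{23}$$
The state $\eta$ is then unused and can be omitted.

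**Theorem 3.** *Let $B_0$ have full row rank, let Assumptions 2–3 hold, and fix $\bar\lambda\ge4$. There are $c_*,k_0,C>0$, depending only on $A,B_0,\alpha,\mu,\ell,\bar\lambda$, such that (2) with gains (23) is exact and isotropic for $k\ge k_0$.*

*For such $k$, on every connected weighted undirected graph with Laplacian eigenvalues $0<\lambda_2\le\dots\le\lambda_N\le\bar\lambda$, and for every $x(0)$,*
$$\limsup_{T\to\infty}\frac1{NT}\int_0^T\|x-x^\star\|^2dt\le\frac{C|Ax^\star|^2}{k^2}, \tag{24}$$
$$\limsup_{t\to\infty}\|x-x^\star\|\le C\sqrt N\,|Ax^\star|\left[(2+1/\lambda_2)^{C/k}-1\right]. \tag{25}$$

*Proof.* The auxiliary symbols in this proof are local, and constants are independent of $k$ and the graph. Let $f(x)=\sum_if_i(x_i)$, with convex conjugate $f^*$. Put
$$y=k(\zeta-v),\qquad e=v-\nabla f(x),\qquad\hat x=\nabla f^*(v),$$
$$v^\star=\nabla f(x^\star),\qquad\tilde v=v-v^\star,\qquad\tilde x=x-x^\star.$$
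Then $\dot y=ke$, $u_i=c_*kB_0^{\sf T}(y_i-x_i)$ and $\sum_i\tilde v_i=0$. Strong convexity gives
$$\|x-\hat x\|\le\|e\|/\mu,\qquad\|\tilde x\|\le(\|\tilde v\|+\|e\|)/\mu.$$
Fix $a>\sqrt N|Ax^\star|$. We let $a$ decrease to this value at the end.

**Step 1: dissipation.** Put $e'=v-\nabla f(y)$ and
$$W=f(y)+f^*(v)-v^{\sf T}y+\tfrac12\|x-y\|^2.$$
This function is comparable to $\|e'\|^2+\|x-y\|^2$. Since $\|e-e'\|\le\ell\|x-y\|$, we have $\|e\|^2\le CW$. Differentiation gives
$$\dot W=-k\,e'^{\sf T}e-(\hat x-y)^{\sf T}L\tilde x+(x-y)^{\sf T}(Ax+B_0\phi-ke).$$
The sector condition bounds the term containing $\phi$ by $-\alpha c_*k\lambda_{\min}(B_0B_0^{\sf T})\|x-y\|^2$. For a sufficiently large fixed $c_*$, it follows that
$$\dot W\le-ckW+C\sqrt W(a+\|\tilde x\|).$$
For large $k$, therefore,
$$\dot W\le-ckW+\frac Ck(a+\|\tilde v\|)^2. \tag{26}$$

Let $V=\frac12\tilde v^{\sf T}L^+\tilde v$, where $L^+$ is the pseudoinverse. Since $f^*$ is $1/\ell$-strongly convex,
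$$\dot V=-\tilde v^{\sf T}\tilde x\le-\|\tilde v\|^2/\ell+\|\tilde v\|\|e\|/\mu.$$
For a suitable constant $C_1$ and large $k$, the function $U=V+C_1W/k$ satisfies
$$\dot U\le-c(\|\tilde v\|^2+W)+Ca^2/k^2. \tag{27}$$
Integration proves (24).

With nominal actuators, add $(bc_*kB_0B_0^{\sf T})^{-1}Ax^\star$ to each $y_i$. This replaces $Ax$ by $A\tilde x$ in the calculation, so (27) holds with $a=0$. Hence $U\to0$ exponentially, which gives $\tilde x\to0$ and $\dot x\to0$. The protocol is exact, and Lemma 2 shows that it is isotropic.

**Step 2: a relative bound on the residual.** Return to general actuators, and define
$$\mathcal D(v)=f^*(v)-f^*(v^\star)-(x^\star)^{\sf T}(v-v^\star),\qquad H=a+\sqrt{\mathcal D(v)}.$$
The function $\mathcal D$ is comparable to $\|\tilde v\|^2$, and $\sqrt{\mathcal D}$ is uniformly Lipschitz. Thus $|(H^2)^{\cdot}|\le C(H^2+W)$ almost everywhere. By (26), for a suitable $C_2$ and large $k$,
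$$\frac d{dt}\left(W-\frac{C_2H^2}{k^2}\right)\le-ck\left(W-\frac{C_2H^2}{k^2}\right).$$
Since $H\ge a>0$, at all sufficiently late times we have
$$\|e\|\le\frac{CH}k,\qquad\dot{\mathcal D}=-\hat x^{\sf T}Lx\le\frac{\bar\lambda}4\|x-\hat x\|^2\le\frac{CH^2}{k^2}. \tag{28}$$

**Step 3: halving a time interval.** Take late times $t_1<t_2$. Let $v'$ solve $\dot v'=-L\nabla f^*(v')$ with $v'(t_1)=v(t_1)$. Then $\mathcal D(v')$ is nonincreasing, and
$$\frac d{dt}\,\tfrac12(v-v')^{\sf T}L^+(v-v')\le-\|v-v'\|^2/\ell+\|v-v'\|\|e\|/\mu.$$
Integrating on $[t_1,t_2]$ gives $\|v-v'\|_{L^2}\le(C/k)\|H\|_{L^2}$.

Also $(H-H(t_1))_+\le C\|v-v'\|$. For large $k$, the root mean square of $(H-H(t_1))_+$ on this interval is therefore at most $CH(t_1)/k$. Some $t'$ in the second half of the interval satisfies
$$H(t')\le(1+C/k)H(t_1). \tag{29}$$

**Step 4: iteration.** Put $\Lambda=2+1/\lambda_2$. Since $U\le C\Lambda(\|\tilde v\|^2+W)$, inequality (27) gives $U\le C\Lambda a^2/k^2$ at late times. Fix a late $t_2$. Integrating (27) over $[t_2-\Lambda,t_2]$ produces a time $t_1$ in that interval with $H(t_1)\le(1+C/k)a$.

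At most $\lceil\log_2\Lambda\rceil$ applications of (29) bring us within time one of $t_2$. By (28), the remaining interval increases $H$ by a factor of at most $1+C/k$. Hence $H(t_2)\le a\Lambda^{C/k}$. Finally,
$$\|\tilde x\|\le C(H-a+H/k),$$
which proves (25). ∎

**Remark 3.** On rings, $\lambda_2\ge16/N^2$. Under Assumptions 1–3, fix $x^\star\ne0$ and $k\ge k_0$. For large $N$, the worst-case tolerance of (23) lies between $N^{1/2+c(k)}$ and $CN^{1/2+C/k}$, where $c(k)>0$. Thus $1/2$ is the infimum of the tolerance exponents of exact linear protocols, and no such protocol attains it.

**Remark 4.** By (25), the tolerance of (23) is zero when $Ax^\star=0$. The excursions are powered by the input needed to hold an agent against its drift. By (24), large errors occupy a small fraction of time when $k$ is large. A time-averaged performance bound therefore does not exclude false agreement.

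## 5 Illustrative Example

The example in [1] uses
$$A=\begin{bmatrix}0.2&0.6\\-0.6&0\end{bmatrix},\qquad B_0=\begin{bmatrix}1&5\\2&3\end{bmatrix},\qquad[\alpha,\beta]=[0.6,1],\qquad[\mu,\ell]=[1,1.1].$$
Since $\det A=0.36$ and $\det B_0=-7$, Assumption 1 holds. Take $x^\star=(-0.5,0.5)^{\sf T}$ and the gains (23). Choose $k$ so that the long-run root-mean-square error per agent is below $10^{-3}$ on every ring.

Theorem 1 nevertheless supplies a common objective with minimizer $x^\star$ and condition number at most $1.1$ for which the following holds. On every sufficiently large ring, admissible gains repeatedly bring $99\%$ of the agents to $(100,100)^{\sf T}$, with relative error at most $1\%$. The same conclusion holds for the sector $[0.999,1]$.

These statements are asymptotic. The objective is not quadratic, and the ring size required by the proof is very large.

## 6 Concluding Remarks

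Under Assumptions 1–3, no fixed exact linear protocol can guarantee to keep even a positive fraction of the agents near the optimizer on all large rings. Arbitrarily small actuator uncertainty can produce recurrent near-agreement on an arbitrary nonzero point. Higher gain reduces the worst-case growth exponent but cannot remove the growth.

The lower bounds do not cover scalar agents, exclusively quadratic objectives, nonlinear protocols, or protocols that evaluate gradients at virtual states.

## References

1. T. Namba, Robust distributed sub-optimal coordination of linear agents with uncertain input nonlinearities, arXiv:2604.17934.
2. M. Bin, I. Notarnicola, T. Parisini, Stability, linear convergence, and robustness of the Wang–Elia algorithm for distributed consensus optimization, arXiv:2204.10030.
3. G. Carnevale, I. Notarnicola, L. Marconi, G. Notarstefano, Triggered gradient tracking for asynchronous distributed optimization, arXiv:2203.02210.
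4. B. Bamieh, M. R. Jovanović, P. Mitra, S. Patterson, Coherence in large-scale networks: dimension-dependent limitations of local feedback, arXiv:1112.4011.
5. E. Tegling, H. Sandberg, Noise-induced limitations to the scalability of distributed integral control, arXiv:1802.03187.
6. N. Allegra, B. Bamieh, P. P. Mitra, C. Sire, Phase transitions in distributed control systems with multiplicative noise, arXiv:1610.00653.
7. E. Tegling, B. Bamieh, H. Sandberg, Scale fragilities in localized consensus dynamics, arXiv:2203.11708.
8. G. Barkai, I.-C. Morărescu, How network perturbations distort agreement trajectories in LTI multi-agent systems, arXiv:2607.18913.
9. A. Zygmund, *Trigonometric Series*, 2nd ed., Cambridge University Press, 1959, Chapter V.
10. R. Salem, A. Zygmund, On lacunary trigonometric series, *Proc. Natl. Acad. Sci. USA* 33 (1947), 333–338.
11. J. Warga, *Optimal Control of Differential and Functional Equations*, Academic Press, 1972.
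12. A. Beurling, L. Ahlfors, The boundary correspondence under quasiconformal mappings, *Acta Math.* 96 (1956), 125–142.
13. E. B. Fabes, C. E. Kenig, Examples of singular parabolic measures and singular transition probability densities, *Duke Math. J.* 48 (1981), 845–856.
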